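# Latent classes of multivariate extremes: a short proof of Chautru's identification theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a regularly varying random vector with standard Pareto margins, Chautru (2015) introduced latent classes indexed by the faces of the simplex. In this model, and under a power bound on the tails of the coordinates that a class does not involve, she proved that an integrated tail functional detects the coordinates that it does involve. We give a short proof, valid for arbitrary norms. The class weights converge because the faces are disjoint, and the behavior of the functional then depends only on whether a first moment is finite. We also rederive the tails of the conditional marginals. As a complement, we show that the latent model, taken without the power bound, exists under regular variation alone, as she conjectured.

**MSC 2020 subject classifications:** 60G70, 62G32, 62H30.

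**Keywords and phrases:** Angular/spectral measure, latent variable, mixture model, mean excess, multivariate extremes.

## 1. Introduction

A first step in the analysis of high-dimensional extremes is to find the groups of variables that can be large together while the others stay small. These groups correspond to the faces of the simplex charged by the angular measure. They cannot be read directly from the data, since at any finite level the angles lie in the interior of the simplex. Chautru (2015) therefore attached a latent class to each face. Her main theoretical result, Proposition 3.2 of that paper, characterizes the groups through a functional of the conditional marginal tails, under a power bound on these tails. The purpose of this note is to simplify its proof.

The search for such groups has since been approached by thresholding (Goix et al., 2017), hidden regular variation (Simpson et al., 2020), spherical clustering (Janssen and Wan, 2020) and parametric latent mixtures (Chiapino et al., 2020); see Engelke and Ivanovs (2021) for a survey. For the proposition itself, the only earlier proof we know is the original one. It obtains the limiting class weights from shrinking neighborhoods of the faces and an induction on their dimension. It then builds an exponent measure for each class, derives the conditional marginal tails, and concludes with slowly varying functions. We keep the first intermediate statement, the convergence of the weights, but prove it in a few lines, and we go from there straight to the conclusion. The tools are classical: a subsequence argument (Billingsley, 1999), the identifiability of mixtures with linearly independent components (Teicher, 1963; Yakowitz and Spragins, 1968), and the expression of an integrated tail as an expected excess (Embrechts et al., 1997).

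Section 2 fixes the notation, Section 3 presents the model and the results, and Section 4 compares the two proofs. The proofs are gathered in the Appendix, where Sections A.1 and A.3 contain the whole argument for the main result.

## 2. Angular measures

Let $\mathbf X=(X_1,\dots,X_d)$ have continuous marginal distribution functions $F_j$, and put $Z_j:=1/(1-F_j(X_j))$, so that $\mathbb P(Z_j>x)=1/x$ for $x\geqslant1$. Given two norms $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ on $\mathbb R^d$, the radius and the angle of $\mathbf Z=(Z_1,\dots,Z_d)$ are

$$\rho:=\|\mathbf Z\|_{(1)},\qquad \boldsymbol\omega:=\mathbf Z/\|\mathbf Z\|_{(2)}.$$

The angle lies in the compact set $\Omega:=\{\mathbf v\in[0,\infty)^d:\|\mathbf v\|_{(2)}=1\}$, called the simplex. The functions $\theta_j(\mathbf v):=v_j/\|\mathbf v\|_{(1)}$ are continuous on $\Omega$. We fix a common upper bound $M\geqslant1$ for them, so that

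$$Z_j=\rho\,\theta_j(\boldsymbol\omega)\leqslant M\rho. \tag{1}$$

When $\|\cdot\|_{(1)}$ is an $L_p$-norm, one can take $M=1$.

Write $\Rightarrow$ for weak convergence. Throughout, $\mathbf Z$ is assumed to be regularly varying, a property that we use in its polar form (Resnick, 2007, Theorem 6.1; Chautru, 2015, Eq. (8)): there is a finite nonzero measure $S$ on $\Omega$, the *angular measure*, such that

$$t\,\mathbb P(\boldsymbol\omega\in\cdot\,,\ \rho\geqslant t)\Rightarrow S\qquad\text{as }t\to\infty. \tag{2}$$

With $Q:=S/S(\Omega)$, this is equivalent to

$$t\,\mathbb P(\rho\geqslant t)\to S(\Omega)\qquad\text{and}\qquad \mathbb P(\boldsymbol\omega\in\cdot\mid\rho\geqslant t)\Rightarrow Q. \tag{3}$$

As in Chautru (2015), a probability conditioned on a null event is zero. We write $\mathbb E[Y;A]$ for the expectation of $Y$ times the indicator of $A$, and $y_+$ for $\max(y,0)$.

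## 3. Mixture model of the angular probability measure

Let $\mathcal P_d$ be the power set of $\{1,\dots,d\}$. The open faces

$$\Omega_h:=\{\mathbf v\in\Omega:\ v_j>0\text{ if and only if }j\in h\},\qquad h\in\mathcal P_d,$$

are disjoint and cover $\Omega$, and $\Omega_\varnothing$ is empty. Define

$$\pi_h:=Q(\Omega_h),\qquad \mathcal H:=\{h:\pi_h>0\},\qquad \mathcal H(j):=\{h\in\mathcal H:j\in h\},$$

and $Q_h:=Q(\cdot\cap\Omega_h)/\pi_h$ for $h\in\mathcal H$. The function $\theta_j$ is positive on $\Omega_h$ if $j\in h$, and vanishes on it otherwise. Hence

$$b_{j,h}:=\int_{\Omega_h}\theta_j\,dS\quad\text{is positive if and only if }h\in\mathcal H(j). \tag{4}$$

The latent classes are described by random indicators $\lambda_h\in\{0,1\}$, $h\in\mathcal P_d$, exactly one of which equals 1. We set $p_h:=\mathbb P(\lambda_h=1)$ and $\pi_h(t):=\mathbb P(\lambda_h=1\mid\rho\geqslant t)$.

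**Assumption 3.1.** *The indicators satisfy the following conditions as $t\to\infty$:*

*(i) for $h\in\mathcal H$, $p_h>0$ and $\mathbb P(\boldsymbol\omega\in\cdot\mid\rho\geqslant t,\lambda_h=1)\Rightarrow Q_h$;*

*(ii) for $h\notin\mathcal H\cup\{\varnothing\}$, $p_h=0$;*

*(iii) $\pi_\varnothing(t)\to0$.*

**Remark 3.1.** This is Assumption 3.1 of Chautru (2015), except that in place of (iii) she asks that $\mathbb P(\boldsymbol\omega\in\cdot\mid\rho\geqslant t,\lambda_\varnothing=1)$ tend to the zero measure. Taking total masses, her condition gives $\pi_\varnothing(t)=0$ for large $t$. It therefore implies (iii), and our results hold under her hypotheses.

The next two statements carry the same numbers as their counterparts in her paper. The first describes the marginal tails within each class.

**Proposition 3.1.** *Under Assumption 3.1, for all $j$, all $h\in\mathcal P_d$ and all $x>0$,*

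$$t\,\mathbb P(Z_j>xt\mid\lambda_h=1)\to c_{j,h}\,x^{-1}\qquad\text{as }t\to\infty,$$

*where $c_{j,h}:=b_{j,h}/p_h$ if $p_h>0$, and $c_{j,h}:=0$ otherwise. Moreover, $\sum_h p_hc_{j,h}=1$, so that $p_hc_{j,h}\in[0,1]$, and $c_{j,h}>0$ if and only if $h\in\mathcal H(j)$.*

The second is the main result. It concerns the functional

$$\kappa_{j,h}(t):=\int_1^{\infty}t\,\mathbb P(\rho\geqslant t)\,\mathbb P(Z_j>xt\mid\rho\geqslant t,\lambda_h=1)\,dx,\qquad t>0.$$

**Proposition 3.2.** *Let Assumption 3.1 hold. Suppose that there are constants $\gamma^\star\in(0,1)$, $c^\star\geqslant0$ and $t^\star>1$ such that, for all $j$ and all $h\notin\mathcal H(j)$,*

$$\mathbb P(Z_j>xt\mid\lambda_h=1)\leqslant c^\star x^{-1/\gamma^\star}\,\mathbb P(Z_j>t\mid\lambda_h=1),\qquad x>1,\ t>t^\star. \tag{5}$$

*Then the following holds for every $j$.*

*(a) If $h\in\mathcal H(j)$, then $\kappa_{j,h}(t)=+\infty$ for all $t>0$.*

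*(b) If $h\notin\mathcal H(j)$, then $\kappa_{j,h}(t)<\infty$ for all $t>0$. If in addition $h\neq\varnothing$, then $\kappa_{j,h}(t)\to0$ as $t\to\infty$.*

*(c) With $K:=c^\star\gamma^\star/(1-\gamma^\star)$, we have $\limsup_{t\to\infty}\kappa_{j,\varnothing}(t)\leqslant(M-1+MK)\,S(\Omega)$.*

Thus $\mathcal H(j)$ is exactly the set of classes $h$ for which $\kappa_{j,h}(t)$ tends to infinity. Parts (a) and (b) contain the conclusion of Chautru's proposition. For $M=1$, part (c) is the additional bound that she obtains at the end of her proof.

**Remark 3.2.** The proof of (a) does not use (5). That of (b) uses it only through the consequence

$$\mathbb E[\lambda_hZ_j]<\infty\qquad\text{for all }j\text{ and all }h\notin\mathcal H(j), \tag{6}$$

and shows that (6) is also necessary for (b). Furthermore, (6) implies $\mathbb E[\lambda_\varnothing\rho]<\infty$, hence $t\,\mathbb P(\rho\geqslant t,\lambda_\varnothing=1)\to0$, which by (3) is condition (iii). Since the passage from (5) to (6) does not involve Assumption 3.1, Proposition 3.2 remains true if (iii) is omitted.

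Our last result is not needed for the two above. It confirms the conjecture that Chautru (2015) states just after her Assumption 3.1.

**Proposition 3.3.** *Under (2) alone, there are indicators $(\lambda_h)_{h\in\mathcal P_d}$, measurable functions of $\mathbf Z$, that satisfy Assumption 3.1 with $p_\varnothing=0$. They therefore also satisfy its original form, described in Remark 3.1.*

## 4. Discussion

The proof is shorter than the original for two reasons. The first concerns the class weights. A face is in general not a continuity set of $Q$, so weak limits cannot be evaluated on it directly. The original proof works around this by thickening the faces and then removing their boundaries inductively. We let $t$ tend to infinity first. The result is an identity between measures, which can be evaluated on any Borel set.

The second reason is that $\kappa_{j,h}(t)$ is an expected excess divided by a class weight. Its divergence, already visible at finite $t$ in Chautru's computation, only expresses that $\lambda_hZ_j$ is not integrable. Checking this does not require the tail asymptotics of $Z_j$ within the class. The conditional exponent measures and the slowly varying functions are thus no longer needed, and Proposition 3.2 no longer depends on Proposition 3.1.

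All these results concern the distribution of $\mathbf Z$, and they do not establish the consistency of the clustering algorithm built on it. Likewise, the classes of Proposition 3.3 depend on the unknown distribution, and we do not claim that they satisfy (5) or (6).

## Appendix

### A.1. Limits of the class weights

The convergence of the weights below is the statement of Lemma A.1 in Chautru (2015), for which we give a different proof.

**Lemma A.1.** *Under Assumption 3.1, for every $h\in\mathcal H$, as $t\to\infty$,*

$$\pi_h(t)\to\pi_h\qquad\text{and}\qquad t\,\mathbb P(\boldsymbol\omega\in\cdot\,,\ \rho\geqslant t,\ \lambda_h=1)\Rightarrow S(\cdot\cap\Omega_h). \tag{7}$$

*Proof.* By the law of total probability,

$$\mathbb P(\boldsymbol\omega\in\cdot\mid\rho\geqslant t)=\sum_{h\in\mathcal P_d}\pi_h(t)\,\mathbb P(\boldsymbol\omega\in\cdot\mid\rho\geqslant t,\lambda_h=1).$$

The terms with $h\notin\mathcal H$ vanish in the limit, by (ii) and (iii). Let $(a_h)_{h\in\mathcal H}$ be any limit point of the bounded vector $(\pi_h(t))_{h\in\mathcal H}$ as $t\to\infty$. Taking weak limits along the corresponding sequence, we get $Q=\sum_{h\in\mathcal H}a_hQ_h$ from (3) and (i). Each $Q_h$ is concentrated on $\Omega_h$ and the faces are disjoint, so evaluation on $\Omega_h$ gives $a_h=\pi_h$. The limit point is thus unique, which proves the first claim.

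The measure in the second claim is the product of $t\,\mathbb P(\rho\geqslant t)$, $\pi_h(t)$ and $\mathbb P(\boldsymbol\omega\in\cdot\mid\rho\geqslant t,\lambda_h=1)$. It therefore tends to $S(\Omega)\pi_hQ_h=S(\cdot\cap\Omega_h)$. □

### A.2. Proof of Proposition 3.1

It suffices to show that

$$t\,\mathbb P(Z_j>t,\lambda_h=1)\to b_{j,h}. \tag{8}$$

Indeed, the stated limit follows by rescaling $t$, the identity $\sum_hp_hc_{j,h}=1$ by summing (8) over $h$, and the positivity criterion from (4).

Let $E_t:=\{\rho\geqslant t,\lambda_h=1\}$. By (1), this event contains $\{Z_j>Mt,\lambda_h=1\}$. If $h\notin\mathcal H$, then $t\,\mathbb P(E_t)=t\,\mathbb P(\rho\geqslant t)\,\pi_h(t)\to0$, and (8) holds with $b_{j,h}=0$.

If $h\in\mathcal H$, we use the classical computation of the tail of a product (compare Breiman, 1965). Let $U$ have the law of $\theta_j$ under $Q_h$, and let $R$ be standard Pareto and independent of $U$. By (7), $t\,\mathbb P(E_t)\to S(\Omega_h)>0$. For $r\geqslant1$ and every $u$ that is not an atom of $U$, it follows that

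$$\mathbb P\big(\rho/t\geqslant r,\ \theta_j(\boldsymbol\omega)\leqslant u\mid E_t\big)=\frac{\mathbb P(E_{rt})}{\mathbb P(E_t)}\,\mathbb P\big(\theta_j(\boldsymbol\omega)\leqslant u\mid E_{rt}\big)\to r^{-1}\,\mathbb P(U\leqslant u).$$

Given $E_t$, the pair $(\rho/t,\theta_j(\boldsymbol\omega))$ thus converges in distribution to $(R,U)$, and its product $Z_j/t$ converges to $RU$. As $0\leqslant U\leqslant M$, we have $\mathbb P(RU>M)=\mathbb P(RU\geqslant M)=\mathbb E[U]/M$. Therefore

$$Mt\,\mathbb P(Z_j>Mt,\lambda_h=1)=Mt\,\mathbb P(E_t)\,\mathbb P(Z_j/t>M\mid E_t)\to S(\Omega_h)\,\mathbb E[U]=b_{j,h},$$

which is (8). □

### A.3. Proof of Proposition 3.2

Fix $j$ and $h$. For any $z\geqslant0$ and $t>0$, the set $\{x>1:z>xt\}$ has length $(z-t)_+/t$. Tonelli's theorem thus gives

$$\kappa_{j,h}(t)=\frac{\mathbb E[\lambda_h(Z_j-t)_+;\ \rho\geqslant t]}{\pi_h(t)}, \tag{9}$$

with $0/0:=0$. By (1), the variable integrated in the numerator lies between $\lambda_hZ_j-Mt$ and $\lambda_hZ_j$. Hence, for every $t>0$,

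$$\kappa_{j,h}(t)<\infty\quad\Longleftrightarrow\quad\mathbb E[\lambda_hZ_j]<\infty. \tag{10}$$

- **Case $h\in\mathcal H(j)$.** By (1), (7) and (4), as $t\to\infty$,

$$\mathbb E[\lambda_hZ_j;\ \rho\geqslant t]\ \geqslant\ t\,\mathbb E[\lambda_h\theta_j(\boldsymbol\omega);\ \rho\geqslant t]\ \to\ b_{j,h}>0.$$

If $\lambda_hZ_j$ were integrable, the left-hand side would tend to 0 by dominated convergence. So it is not integrable, and (10) gives (a).

- **Case $h\notin\mathcal H(j)$.** Multiplying (5) by $t\,p_h$ and integrating over $x>1$ yields

$$\mathbb E[\lambda_h(Z_j-t)_+]\leqslant K\,t\,\mathbb P(Z_j>t,\lambda_h=1),\qquad t>t^\star. \tag{11}$$

Thus $\lambda_hZ_j$ is integrable. By (10), $\kappa_{j,h}(t)$ is finite for all $t>0$, and the numerator in (9) tends to 0 by dominated convergence. If $h\in\mathcal H$, the denominator tends to $\pi_h>0$ by (7), so $\kappa_{j,h}(t)\to0$. If $h\notin\mathcal H\cup\{\varnothing\}$, then $p_h=0$ and $\kappa_{j,h}$ is identically zero. This proves (b).

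- **The bound for $h=\varnothing$.** Let $t>t^\star$. Use $(Z_j-t)_+\leqslant(M-1)t+(Z_j-Mt)_+$, then (11) at level $Mt$, then the inclusion $\{Z_j>Mt\}\subset\{\rho\geqslant t\}$. The numerator in (9) is found to be at most $(M-1+MK)\,t\,\mathbb P(\rho\geqslant t,\lambda_\varnothing=1)$. Hence

$$\kappa_{j,\varnothing}(t)\leqslant(M-1+MK)\,t\,\mathbb P(\rho\geqslant t),$$

and (c) follows from (3). □

### A.4. Proof of Proposition 3.3

We discard the small coordinates of the angle, as in Goix et al. (2017), with a threshold that depends on the radius, an idea also found in Simpson et al. (2020).

Let $\mathbf W\sim Q$, and let $\nu$ be the law of $(\mathbf W,\{j:W_j>0\})$ on the compact metric space $\Omega\times\mathcal H$, where $\mathcal H$ is discrete. Then $\nu(\cdot\times\{h\})=\pi_hQ_h$. For a finite signed measure $\sigma$ on this space, put

$$\|\sigma\|:=\sup\Big\{\Big|\int f\,d\sigma\Big|:\ \sup|f|+\operatorname{Lip}(f)\leqslant1\Big\}.$$

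This norm metrizes the weak convergence of probability measures (Dudley, 2002, Theorem 11.3.3).

Fix $h_0\in\mathcal H$. For $\epsilon>0$, let $L_\epsilon(\mathbf v)$ be the set $\{j:v_j>\epsilon\}$ if it belongs to $\mathcal H$, and $h_0$ otherwise. Almost surely, $L_\epsilon(\mathbf W)=\{j:W_j>0\}$ for all small $\epsilon$. For each $m\geqslant1$, we can thus pick $\epsilon_m>0$, not an atom of any $W_j$, such that the law of $(\mathbf W,L_{\epsilon_m}(\mathbf W))$ is within $2^{-m-1}$ of $\nu$. The map $L_{\epsilon_m}$ is then continuous $Q$-almost everywhere. By (3) and the continuous mapping theorem, there are levels $0<t_1<t_2<\cdots$ tending to infinity such that

$$\big\|\mathbb P\big((\boldsymbol\omega,L_{\epsilon_m}(\boldsymbol\omega))\in\cdot\,,\ \rho\geqslant s\big)-\mathbb P(\rho\geqslant s)\,\nu\big\|\leqslant2^{-m}\,\mathbb P(\rho\geqslant s),\qquad s\geqslant t_m. \tag{12}$$

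Define $\Lambda:=L_{\epsilon_m}(\boldsymbol\omega)$ on $\{t_m\leqslant\rho<t_{m+1}\}$ and $\Lambda:=h_0$ on $\{\rho<t_1\}$. Let $\lambda_h$ be the indicator of $\{\Lambda=h\}$. Since $\Lambda$ takes its values in $\mathcal H$, we have $p_h=0$ for all $h\notin\mathcal H$, which gives (ii) and (iii).

For $t_m\leqslant t<t_{m+1}$, put $s_k:=\max(t,t_k)$ and split $\{\rho\geqslant t\}$ into the events $B_k:=\{s_k\leqslant\rho<s_{k+1}\}$, $k\geqslant m$. On $B_k$ we have $\Lambda=L_{\epsilon_k}(\boldsymbol\omega)$. Applying (12) with index $k$ at $s_k$ and at $s_{k+1}$, and taking the difference, we obtain

$$\big\|\mathbb P\big(\{(\boldsymbol\omega,\Lambda)\in\cdot\}\cap B_k\big)-\mathbb P(B_k)\,\nu\big\|\leqslant2^{1-k}\,\mathbb P(\rho\geqslant t).$$

Summing over $k\geqslant m$ shows that the law of $(\boldsymbol\omega,\Lambda)$ given $\rho\geqslant t$ is within $2^{2-m}$ of $\nu$. This law therefore converges weakly to $\nu$ as $t\to\infty$. Each set $\Omega\times\{h\}$ being both open and closed, we get

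$$\mathbb P(\boldsymbol\omega\in\cdot\,,\ \lambda_h=1\mid\rho\geqslant t)\Rightarrow\pi_hQ_h,\qquad h\in\mathcal H.$$

In particular $p_h>0$, and dividing by the total masses gives (i). □
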